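\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\renewcommand{\O}{\Omega}
\renewcommand{\div}{\operatorname{div}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\fg}{\mathfrak g}
\newcommand{\sC}{\mathsf C}
\newcommand{\sD}{\mathsf D}
\newcommand{\Uad}{\mathcal U_{\rm ad}}
\newcommand{\step}[2]{\smallskip\noindent\textbf{Step #1}: #2.}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Controllability of Darcy transport by three wells]
{Approximate controllability of planar Darcy transport in analytic media by three wells}
\author{Claude}
\date{Autonomous unpublished manuscript}

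\begin{abstract}
The article determines when finitely many point wells can steer all the fluid in a closed porous reservoir. The pressure solves a pure Neumann problem, so the well rates sum to zero; each well may inject or produce. The reservoir is a smooth bounded planar domain with real analytic permeability and porosity, and the viscosity is constant. We prove that the wells can follow every smooth incompressible motion without net flux towards a boundary component, to any accuracy in any $C^k$ norm on compact sets that avoid the wells, if and only if there is no arc to which all the well flows are tangent. Two wells never meet this criterion, whereas any two wells together with almost every third one do. For a constant permeability in a simply connected reservoir, the criterion fails exactly when all the wells lie on one hyperbolic geodesic. When it holds, a transported concentration can be brought arbitrarily close to any of its rearrangements, while an arbitrarily small part of the resident fluid enters the wells.
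\end{abstract}

\maketitle

\section{Introduction}

This article concerns the following control problem for the displacement of one fluid by another in a reservoir $\O$, operated through wells at distinct points $x_1,\dots,x_m\in\O$, $m\ge2$:
\begin{subequations}\label{model}
\begin{align}
&\inf_{q\in\Uad}J_T(q),\quad J_T(q):=\frac12\|c(T)-c_d\|^2+\frac\alpha2\int_0^T|q(t)|^2\,dt,\quad\text{subject to}\\
&\quad-\div(A\nabla y)=\sum_{i=1}^m q_i(t)\,\delta_{x_i}\ \text{ in }\O,\label{pressure}\\
&\quad A\nabla y\cdot\mathbf n=0\ \text{ on }\partial\O,\qquad\int_\O y\,dx=0,\label{bc}\\
&\quad\phi\,\partial_tc-A\nabla y\cdot\nabla c=0\ \text{ in }\O_0:=\O\setminus\{x_1,\dots,x_m\},\qquad c(0)=c_0.\label{transport}
\end{align}
\end{subequations}
Here $y$ is the pressure, $A$ the permeability, $\phi$ the porosity and $\alpha>0$. The concentration $c$ is constant along particle paths and equals $1$ in the injected fluid. The data $c_0$ and $c_d$ are measurable with values in $[0,1]$. The measure $|E|$ of a set, and the norm $\|\cdot\|$ and scalar product $(\cdot,\cdot)$ of $L^2(\O)$, refer to the pore volume $\phi\,dx$.

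The Neumann condition forces the rates to lie in $Q=\{q\in\R^m:\sum_iq_i=0\}$. A \emph{schedule} is a piecewise constant map $q:[0,T]\to Q$, and $\Uad$ is the set of schedules such that $a\le q_i\le b$, where $a<0<b$. Unless stated otherwise, we assume the following.
\begin{itemize}
\item[\textbf{(A1)}] $\O\subset\R^2$ is a bounded connected open set with $C^\infty$ boundary. It may have holes.
\item[\textbf{(A2)}] On $\overline\O$, $A$ is symmetric positive definite, $\phi$ is positive, and both are $C^\infty$. Both are real analytic in $\O$.
\end{itemize}

Droniou, Nataraj and Shylaja \cite{DNS} analysed numerical schemes for the control of the pure Neumann problem by a bounded source with zero average. They motivate that problem by miscible displacement \cite{CJ}, in which the wells are the only means of action. Their cost functional measures the pressure. The purpose of operating wells, however, is to move the fluid, and one would like to know how much of this motion the rates command. With three wells, the zero average constraint leaves two scalar controls, and the velocity stays in a two-dimensional space. We show that this is nevertheless enough. Under \textbf{(A1)}--\textbf{(A2)}, we
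\begin{itemize}
\item prove that the wells can approximately follow every incompressible motion, in the sense of Definition \ref{def:track}, if and only if their flows have no common streamline arc (Theorem \ref{th:main});
\item show that the minimal number of wells is three in every reservoir, and that almost every triple works (Theorem \ref{th:position});
\item identify the exceptional configurations when $A$ is constant and $\O$ is simply connected: they are those contained in a hyperbolic geodesic (Theorem \ref{th:position});
\item deduce that, without a common streamline arc, every rearrangement $c_d$ of $c_0$ is approximately reachable and the value of \eqref{model} tends to zero as $T\to\infty$ (Corollary \ref{cor:conc}). The schedules tolerate a small dispersion and a small viscosity contrast (Corollary \ref{cor:coupled}).
\end{itemize}
The results do not cover dimension three, wells with rates of prescribed sign, or a viscosity contrast fixed independently of the accuracy. The proof is by duality and gives no bound on the pumping effort.

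Miscible displacement with wells modelled by measures is studied in \cite{DT}. For the optimisation of the rates we refer to \cite{SY,LWZ}. Alternating wells are known to produce chaotic advection \cite{JA,Sp}, and this is used to spread reagents in aquifers \cite{MN}. These works do not describe the set of reachable states.

The closest controllability results are of two kinds. Glass and Horsin \cite{GH} move a Jordan curve by potential flows, and Higaki, Liao and Sueur \cite{HLS} apply this strategy to Darcy's law on the three-dimensional torus. The control is then localised but infinite-dimensional, and a curve or surface is steered as a set. Results of the second kind steer the whole particle map, or a transported scalar, with finitely many controls \cite{Ne,AS,AK,KPS,KNRT}. They use explicit fields acting on the whole domain, such as Fourier modes, whose brackets can be computed. Finitely many localised forces have also been designed to control the final Eulerian state of a viscous flow, see for example \cite{LTW}. In \eqref{model} the fields cannot be designed. They are imposed by the medium, are not explicit, are singular, and carry particles into the wells in finite time. We know of no earlier theorem on the control of the particle map by finitely many wells, even for a homogeneous disc.

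The main new ingredient is an analysis of the singularities (Proposition \ref{prop:vortex}). At leading order, the flows near a well have a mirror symmetry. We show that a failure of tangency to the axis, at any order, can be amplified by Lie brackets until a pure vortex appears. The vortices shield the wells and provide complete flows. The remaining tools are classical: the invariance of analytic Lie algebras under their flows, in the spirit of \cite{Na}; the kernel argument for the irreducibility of a doubly transitive action (see \cite{VGG} for representations of diffeomorphism groups); and the passage from a dense Lie algebra to controllability \cite{AS,AK}.

Section \ref{sec:flows} collects properties of the flows generated by wells. The main results are stated in Section \ref{sec:main}, and the vortices are constructed in Subsection \ref{sec:vortex}. Section \ref{sec:examples} gives examples. The proofs of the main results are completed in an appendix, Section \ref{sec:appendix}. Two remarks first relate \eqref{model} to the controls used in \cite{DNS}.

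\begin{remark}[Bounds on the rates]\label{rem:scaling}
If $q$ is a schedule on $[0,1]$, then $q_T(t)=T^{-1}q(t/T)$ produces the same particle paths on $[0,T]$. For large $T$ it belongs to $\Uad$, and $\int_0^T|q_T|^2dt=O(1/T)$. The bounds $a$ and $b$ thus only affect the time needed, and we do not impose them on schedules.
\end{remark}

\begin{remark}[Distributed wells]
Let $G_i$ be a fundamental solution of $-\div(A\nabla\cdot)$ near $x_i$. Let $\beta$ be smooth and concave, with $\beta(s)=s$ for $s\le L$ and $\beta$ constant for $s\ge L+1$. For large $L$, the function $\chi_i=-\beta''(G_i)A\nabla G_i\cdot\nabla G_i$ is smooth, non-negative and supported in the small neighbourhood $\{G_i\ge L\}$ of $x_i$, and
\[
-\div\big(A\nabla(G_i-\beta(G_i))\big)=\delta_{x_i}-\chi_i .
\]
Outside these neighbourhoods, the bounded zero average source $\sum_iq_i\chi_i$ therefore gives the same velocity as the point wells. The tracking results apply to it for motions that stay away from these neighbourhoods.
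\end{remark}

\section{Darcy flows generated by wells}\label{sec:flows}

\subsection{Local form and two-well flows}

For $q\in Q$, let $y_q$ solve \eqref{pressure}--\eqref{bc} and set $V_q=-\phi^{-1}A\nabla y_q$. We write $V_{ij}$ for the field given by unit injection at $x_i$ and unit production at $x_j$. By elliptic regularity, $V_q$ is analytic in $\O$ except at the wells where $q_i\neq0$. It is smooth up to $\partial\O$ and tangent to $\partial\O$, and $\div(\phi V_q)=0$ in $\O_0$.

Vector fields act on functions as derivations, and $e^{tY}$ is the flow of $Y$. For a schedule $q$, $\Phi^q_t(x)$ is the position at time $t$ of the particle starting from $x$. It is defined until the particle meets a well, and it preserves the pore volume.

Near a well $x_i$ we use analytic, positively oriented isothermal coordinates $z$ for the metric $A^{-1}$, centred at $x_i$. In these coordinates,
\[
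\phi\,dx=\rho\,dz,\qquad V_q=-\frac\sigma\rho\nabla y_q,\qquad-\div(\sigma\nabla y_q)=q_i\delta_0,
\]
where $\rho$ and $\sigma$ are positive analytic scalars. We scale $z$ so that $\rho(0)=1$, and we write $z=r(\cos\theta,\sin\theta)$ and $\ell=\log(1/r)$. A planar elliptic equation with analytic coefficients and principal part $\Delta$ has a fundamental solution $U_0\ell+U_1$ with $U_0,U_1$ analytic \cite[Chapter 5]{Ga}. Hence
\begin{equation}\label{local}
V_q=\frac{q_i}{2\pi}\Big(\omega\,\frac z{r^2}+\ell B\Big)+B_q,
\end{equation}
where the function $\omega$ and the fields $B$, $B_q$ are analytic at $0$, and $\omega(0)=1$.

\begin{lemma}[Two-well flows]\label{lem:two}
Consider $V_{ij}$ on $\O\setminus\{x_i,x_j\}$.
\begin{enumerate}
\item It has no zero.
\item All but countably many of its streamlines are \emph{regular}, which means that they go from $x_i$ to $x_j$ in finite time.
\item Along each regular streamline, $\theta$ has a limit at $x_i$. Distinct streamlines have distinct limits modulo $2\pi$.
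\end{enumerate}
\end{lemma}

\begin{proof}
(1) The pressure $y$ equals $+\infty$ at $x_i$ and $-\infty$ at $x_j$. Suppose that $\nabla y(\bar x)=0$, and set $s=y(\bar x)$. If a component $D$ of $\{y>s\}$ did not contain $x_i$, the test function $(y-s)\mathbf 1_D$ would give $\nabla y=0$ in $D$, which analyticity excludes. So $\{y>s\}$ is connected, and so is $\{y<s\}$.

After a linear change of variables, the first non-zero Taylor term of $y-s$ at $\bar x$ is a harmonic polynomial of degree at least two. There are thus four short segments issuing from $\bar x$ on which $y-s$ has, in cyclic order, the signs $+,-,+,-$. Joining the positive segments inside $\{y>s\}$ gives a Jordan curve through $\bar x$ that separates the negative ones. This contradicts the connectedness of $\{y<s\}$.

(2) The flux of $\phi V_{ij}$ across any closed curve is an integer. So there is a stream function with values in $\R/\mathbb Z$, and it is constant on each of the finitely many components of $\partial\O$. By (1), only countably many streamlines carry one of these boundary values. Any other streamline stays away from $\partial\O$, and $y$ decreases along it at a rate bounded below. It therefore tends to $x_j$ forwards and to $x_i$ backwards. The time is finite because $|d(r^2)/dt|\to1/\pi$ at both wells, by \eqref{local}.

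(3) By \eqref{local}, streamlines near $x_i$ solve $d\theta/dr=f(r,\theta)$ with $|f|+|\partial_\theta f|\le C\ell$. Since $\ell$ is integrable at $r=0$, the limit exists, and Gronwall's lemma shows that it determines the solution.
\end{proof}

\subsection{The Lie algebra of the wells}

For $H\in C^\infty(\O_0)$, set $X_H=\phi^{-1}(\partial_2H,-\partial_1H)$. If $\div(\phi Y)=0$, then $[Y,X_H]=X_{YH}$. Locally $V_q=X_{\psi_q}$, where the stream function $\psi_q$ is defined up to a constant. The function $V_{q'}\psi_q$ is defined on all of $\O_0$, and it vanishes exactly where $V_q$ and $V_{q'}$ are parallel. Define
\[
\cH=\operatorname{span}\{V_{q^n}\cdots V_{q^1}\psi_{q^0}\ :\ n\ge1,\ q^0,\dots,q^n\in Q\}.
\]
The Lie algebra generated by the fields $V_q$ is then
\begin{equation}\label{liealg}
\fg=\{V_q+X_H\ :\ q\in Q,\ H\in\cH\},
\end{equation}
and $Y\cH\subset\cH$ for all $Y\in\fg$. The elements of $\cH$ and $\fg$ are analytic in $\O_0$ and smooth up to $\partial\O$. Those of $\fg$ are tangent to $\partial\O$.

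Let $\cA$ be the space of compactly supported distributions on $\O_0$ that vanish on $\cH+\R$. A function $f$ is identified with the distribution $f\phi\,dx$.

\begin{lemma}[Transport of annihilators]\label{lem:inv}
Let $\Lambda\in\cA$ and $Y\in\fg$. If $e^{sY}$ keeps the support of $\Lambda$ in $\O_0$ for all $s$ between $0$ and $t$, then $(e^{tY})_*\Lambda\in\cA$.
\end{lemma}

\begin{proof}
For $H\in\cH+\R$, the function $s\mapsto\langle\Lambda,H\circ e^{sY}\rangle$ is analytic. Its derivatives at $0$ are $\langle\Lambda,Y^nH\rangle=0$, $n\ge0$.
\end{proof}

\subsection{Expansions at a well}\label{sec:exp}

Fix a well. Let $\cR$ be the algebra of germs $r^{-2N}\sum_{k=0}^Kf_k(z)\ell^k$, with $N,K\in\mathbb N$ and $f_k$ analytic at $0$. It is stable under differentiation, so it contains $\cH$ by \eqref{local}. Each $G\in\cR$ has a unique expansion
\[
G=\sum_{n\le 2N}\ \sum_{k=0}^K r^{-n}\ell^k g_{n,k}(\theta),\qquad g_{n,k}(\theta+\pi)=(-1)^ng_{n,k}(\theta),
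\]
where the $g_{n,k}$ are trigonometric polynomials. It can be differentiated term by term. We order the pairs $(n,k)$ lexicographically and write
\[
G\simeq r^{-n}\ell^kg
\]
if $g_{n,k}=g$ and all terms of larger index vanish. This notation allows $g=0$. If $g\ne0$, we call $(n,k)$ the \emph{order} and $g$ the \emph{profile} of $G$.

Let $\gamma$ be an analytic curve with $\gamma(0)=x_i$ and $\gamma'(0)\ne0$. Along $\gamma$, the quotient $r^2/t^2$ is analytic and positive. Hence, for small $t\ne0$,
\begin{equation}\label{trace}
G(\gamma(t))=\sum_{k=0}^K u_k(t)\lambda^k,\qquad\lambda=\log(1/|t|),
\end{equation}
with $u_k$ meromorphic at $0$. The restriction of \eqref{trace} to $t>0$ is the \emph{trace} $G|_\gamma$, and $G|_\gamma\simeq h\,t^{-\nu}\lambda^\kappa$ has the same meaning as above. If the trace vanishes, then so do all the $u_k$. Therefore
\begin{equation}\label{continuation}
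\text{if $G\in\cR$ vanishes along $\gamma$ on one side of the well, it vanishes on both sides.}
\end{equation}

\section{Controllability by wells and main results}\label{sec:main}

The results of Subsections \ref{sec:crit}--\ref{sec:conc} are proved in Section \ref{sec:appendix}, using the analysis of Subsection \ref{sec:vortex}.

\subsection{Controllability criterion}\label{sec:crit}

The fields $V_q+X_H$, with $q\in Q$ and $H\in C^\infty(\O_0)$, are exactly the smooth fields $W$ on $\O_0$ such that $\div(\phi W)=0$ and $\phi W$ has no net flux towards any component of $\partial\O$. Indeed, subtracting a suitable $V_q$ removes the fluxes around the wells, and what remains has a single-valued stream function.

\begin{definition}[Tracking property]\label{def:track}
The wells have the tracking property if the following holds. Let $W_t=V_{\bar q(t)}+X_{H(t,\cdot)}$, with $\bar q\in C^\infty([0,1];Q)$ and $H\in C^\infty([0,1]\times\O_0)$. Let $K\subset\O_0$ be a compact set that the flow $\Psi_t$ of $W_t$ keeps in $\O_0$ for $t\in[0,1]$. Then, for all $k\in\mathbb N$ and $\varepsilon>0$, there is a schedule $q$ on $[0,1]$ such that no particle starting in $K$ meets a well and
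\[
\sup_{t\in[0,1]}\|\Phi^q_t-\Psi_t\|_{C^k(K)}\le\varepsilon .
\]
\end{definition}

\begin{definition}[Barrier]
A barrier is a smooth open arc in $\O_0$ to which every $V_q$, $q\in Q$, is tangent.
\end{definition}

Barriers do not depend on $\phi$. A barrier obstructs the motion of a single particle, and the next theorem states that there is no other obstruction.

\begin{theorem}[Controllability criterion]\label{th:main}
Under {\rm\textbf{(A1)}--\textbf{(A2)}}, the following are equivalent.
\begin{itemize}
\item[(i)] There is no barrier.
\item[(ii)] $\cH+\R$ is dense in $C^\infty(\O_0)$.
\item[(iii)] The wells have the tracking property.
\end{itemize}
\end{theorem}

\subsection{Number and position of the wells}

If $A$ is constant and $\O$ is simply connected, the map $x\mapsto A^{-1/2}x$ followed by a Riemann map sends $\O$ onto the unit disc. The \emph{hyperbolic geodesics} of $\O$ are the preimages of the diameters and of the circular arcs orthogonal to the unit circle.

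\begin{theorem}[Three wells]\label{th:position}
Assume {\rm\textbf{(A1)}--\textbf{(A2)}}.
\begin{itemize}
\item[(i)] Two wells never have the tracking property.
\item[(ii)] For all $x_1\ne x_2$ and almost every $x_3\in\O$, the wells $x_1,x_2,x_3$ have the tracking property. So does every finite set of wells that contains them.
\item[(iii)] If $A$ is constant and $\O$ is simply connected, the wells have the tracking property if and only if they do not all lie on one hyperbolic geodesic.
\end{itemize}
\end{theorem}

\subsection{Consequences for the concentration}\label{sec:conc}

We call $c_d$ a \emph{rearrangement} of $c_0$ if $|\{c_d>s\}|=|\{c_0>s\}|$ for all $s$.

\begin{corollary}[Reachable concentrations]\label{cor:conc}
Assume {\rm\textbf{(A1)}--\textbf{(A2)}} and that there is no barrier. Let $T,\varepsilon>0$.
\begin{itemize}
\item[(i)] If $c_d$ is a rearrangement of $c_0$, there is a schedule on $[0,T]$ such that $\|c(T)-c_d\|\le\varepsilon$ and the initial particles that meet a well occupy a volume at most $\varepsilon$.
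\item[(ii)] If $c_0=0$ and $c_d=\mathbf 1_E$ for a measurable set $E\subset\O$, there is a schedule on $[0,T]$ such that $\|c(T)-c_d\|\le\varepsilon$.
\end{itemize}
In both cases, $\inf_{\Uad}J_T\to0$ as $T\to\infty$, for all $\alpha>0$ and $a<0<b$.
\end{corollary}

Consider now the coupled model with viscosity $\mu(c)$ and diffusion--dispersion tensor $\mathbb D$, driven by the rates $q_T$ of Remark \ref{rem:scaling}:
\begin{equation}\label{coupled}
\begin{aligned}
&\phi U=-\mu(c)^{-1}A\nabla y,\quad\div(\phi U)=\textstyle\sum_i(q_T)_i\,\delta_{x_i}\ \text{ in }\O,\quad U\cdot\mathbf n=0\ \text{ on }\partial\O,\\
&\phi\,\partial_tc+\div(\phi Uc-\mathbb D\nabla c)=0\ \text{ in }\O_0,\qquad c(0)=c_0 .
\end{aligned}
\end{equation}
The tensor $\mathbb D(t,x)$ is bounded, measurable, symmetric and non-negative, and it may depend on the solution. By a solution we mean a weak solution such that $0\le c\le1$, $c\in C([0,T];L^2(\O))$, $y\in L^\infty(0,T;W^{1,3/2}(\O))$ and $y,c\in L^2(0,T;H^1_{\rm loc}(\O_0))$. No condition on $c$ is needed at the wells or on $\partial\O$.

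\begin{corollary}[Robustness of the schedules]\label{cor:coupled}
In the setting of Corollary \ref{cor:conc}(i), for each $\varepsilon>0$ there are a schedule $q$ on $[0,1]$ and $\eta>0$ with the following property. For any $T>0$, every solution of \eqref{coupled} with $|\mu(c)^{-1}-1|\le\eta$ and $\int_0^T\!\int_\O|\mathbb D|\,dx\,dt\le\eta$ satisfies $\|c(T)-c_d\|\le\varepsilon$.
\end{corollary}

The number $\eta$ depends on $\varepsilon$ and on the data. Any fixed molecular diffusion is covered if $T$ is small, which requires large rates.

\subsection{Vortices at the wells}\label{sec:vortex}

In this subsection we assume that there is no barrier. Then $m\ge3$, since for $m=2$ every streamline is a barrier.

\begin{proposition}[Vortex at a well]\label{prop:vortex}
For each well there is $H\in\cH$ such that $H\simeq r^{-n}\ell^k$ at that well, for some $n>0$ and $k\ge0$. Moreover, for every $j\ge0$, each of the functions $\cos^j\theta$ and $\sin\theta\cos^j\theta$ is the profile of elements of $\cH$ with arbitrarily large $n$.
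\end{proposition}

\begin{proof}
Fix $x_i$ and consider the flow between two other wells. It is analytic and non-zero at $x_i$, by Lemma \ref{lem:two}. After a rotation of the coordinates, a multiple $w$ of this flow satisfies $w(0)=(1,0)$. Let $\psi=z_2+O(r^2)$ be its stream function and $\gamma(t)=e^{tw}(x_i)$.

A short arc $\gamma((0,t_0))$ is not a barrier, so the $q$ for which $V_q\psi$ vanishes on it form a proper subspace of $Q$. Choose $q$ outside this subspace with $q_i=2\pi$, and set $v=V_q$ and $F=v\psi\in\cH$. By \eqref{local},
\[
F\simeq r^{-1}\sin\theta,\qquad F|_\gamma\simeq\beta\,t^{p-1}\lambda^\kappa\quad\text{with }\beta\ne0,
\]
for some integers $p\ge1$ and $\kappa\ge0$.

If $G\simeq r^{-n}\ell^kg$, then \eqref{local} gives
\begin{equation}\label{rule}
vG\simeq r^{-n-2}\ell^k(-ng),\qquad wG\simeq r^{-n-1}\ell^k\big(-n\cos\theta\,g-\sin\theta\,g'\big).
\end{equation}
Along $\gamma$ we have $v=\tau w+FZ$, where $Z=\nabla\psi/|\nabla\psi|^2=\partial_{z_2}+O(r)$ and $\tau\simeq t^{-1}$. Thus
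\begin{equation}\label{ruletrace}
\begin{gathered}
(wG)|_\gamma=\frac d{dt}(G|_\gamma),\qquad(vG)|_\gamma=\tau\frac d{dt}(G|_\gamma)+F|_\gamma\,(ZG)|_\gamma,\\
(ZG)|_\gamma\simeq g'(0)\,t^{-n-1}\lambda^k .
\end{gathered}
\end{equation}

\step{1}{a cancellation that keeps the trace}
Say that $G$ has type $(n,g,h)$ if $G\simeq r^{-n}g$ and $G|_\gamma\simeq h\beta\,t^{p-n}\lambda^\kappa$. By \eqref{rule} and \eqref{ruletrace}, $wG$ and $vG$ then have the respective types
\[
\big(n+1,\,-n\cos\theta\,g-\sin\theta\,g',\,(p-n)h\big),\qquad\big(n+2,\,-ng,\,(p-n)h+g'(0)\big).
\]
Starting from $F$, we obtain the following types.
\[
\begin{array}{l|c|c|c}
 & n & g & h\\\hline
F&1&\sin\theta&1\\
wF&2&-\sin2\theta&p-1\\
w^2F&3&2\sin3\theta&(p-1)(p-2)\\
vF&3&-\sin\theta&p\\
wvF&4&2\sin2\theta&p(p-3)\\
vw^2F&5&-6\sin3\theta&(p-1)(p-2)(p-3)+6\\
w^2vF&5&-6\sin3\theta-2\sin\theta&p(p-3)(p-4)\\
v^2F&5&3\sin\theta&p^2-3p-1\\
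vwvF&6&-8\sin2\theta&p(p-3)(p-4)+4\\
wv^2F&6&-9\sin2\theta&(p-5)(p^2-3p-1)
\end{array}
\]
Consequently,
\begin{equation}\label{cancel}
\begin{aligned}
3w^2vF-3vw^2F+2v^2F&\quad\text{has type }\big(5,\,0,\,-(p+1)(p+2)\big),\\
9vwvF-8wv^2F&\quad\text{has type }\big(6,\,0,\,(p+1)(p^2-4)\big).
\end{aligned}
\end{equation}

Suppose now that $G\simeq r^{-n}\ell^kg$ and $G|_\gamma\simeq h\,t^{-\nu}\lambda^\kappa$, with $n-\nu<p$. The term $F|_\gamma(ZG)|_\gamma$ in \eqref{ruletrace} is then negligible, so that
\begin{equation}\label{rulegood}
(vG)|_\gamma\simeq-\nu h\,t^{-\nu-2}\lambda^\kappa,\qquad(wG)|_\gamma\simeq-\nu h\,t^{-\nu-1}\lambda^\kappa .
\end{equation}
Call such a $G\in\cH$ \emph{good} if in addition $g\ne0$, $h\ne0$ and $\nu>0$. Its \emph{gap} $d=n-\nu$ is a non-negative integer, because the trace cannot be more singular than $G$.

Good elements exist. Take the first function in \eqref{cancel} if $p$ is even, and the second if $p$ is odd. Its trace has a non-zero leading coefficient and an odd exponent, $\nu=5-p$ or $\nu=6-p$. Since the term in $r^{-5}$, respectively $r^{-6}$, has cancelled, its order satisfies $n-\nu<p$. As $\nu$ is odd, \eqref{rulegood} shows that repeated application of $v$ keeps the trace coefficient non-zero, and eventually makes $\nu$ positive.

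\step{2}{operations on profiles}
Define $\sC g=\cos\theta\,g$ and $\sD g=\sin\theta\,g'$. For $n>0$, set
\[
I_n=-\frac vn,\qquad C_n=\frac12\Big(\frac{wv}n-\frac{vw}{n+1}\Big),\qquad D_n=\frac12\Big(\frac{n+2}{n+1}\,vw-wv\Big).
\]
Let $G\simeq r^{-n}\ell^kg$. By \eqref{rule}, these operators raise $n$ by $2$, $3$ and $3$, keep $k$, and turn $g$ into $g$, $\sC g$ and $\sD g$, respectively. In the situation of \eqref{rulegood}, they multiply the trace coefficient by
\begin{equation}\label{mult}
\frac\nu n\to1,\qquad\frac{\nu(n+\nu+2)}{2n(n+1)}\to1,\qquad\frac{\nu(\nu-n)}{2(n+1)}\to-\frac d2,
\end{equation}
where the limits are taken as $n\to\infty$ with $d=n-\nu$ fixed.

Let $L$ be a linear combination of words in $\sC$ and $\sD$ whose lengths all have the same parity. Replace each letter by $C_n$ or $D_n$, with the current value of $n$. Then complete the shorter words by factors $I_n$ until all words raise $n$ by the same amount. Applied to $G\in\cH$, this procedure gives
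\begin{equation}\label{lift}
G_L\in\cH\quad\text{with}\quad G_L\simeq r^{-n'}\ell^k\,Lg,\qquad n'\ge n .
\end{equation}

We shall use the following choice of $L$. Let $f\ne0$ be an even or odd trigonometric polynomial, with $f(\theta+\pi)=\pm f(\theta)$, that vanishes at $0$ to order $j\ge1$. It vanishes to the same order at $\pi$, so $f$ and $\sD f$ are divisible by $\sin^j\theta$. By parity,
\[
\frac{f^2}{\sin^{2j}\theta}=P_0(\cos\theta),\qquad\frac{f\,\sD f}{\sin^{2j}\theta}=P_1(\cos\theta),
\]
where $P_0$ is an even polynomial, $P_1$ is an odd polynomial, and $P_1(1)=jP_0(1)>0$. The operator
\[
L_f=P_0(\sC)\,\sD-P_1(\sC)
\]
consists of words of odd length. It annihilates $f$, maps even functions to even ones and odd functions to odd ones, and satisfies $(L_fg)(0)=-P_1(1)g(0)$.

\step{3}{a profile that does not vanish on the axis}
Choose a good $G$ for which $(d,k)\in\mathbb N^2$ is lexicographically minimal, and let $g$ be its profile. We claim that $g(0)\ne0$.

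If not, the even and odd parts of $g$ both vanish at $0$. Let $f$ be one of these parts that is not identically zero. Applying the operators $I_n$, we can make $n$ arbitrarily large without changing $d$, $k$ or $g$. By \eqref{mult}, passing from $G$ to $G_{L_f}$ multiplies the trace coefficient by a number that tends to $-P_0(1)(d/2+j)\ne0$. For large $n$, $G_{L_f}$ is therefore good.

If $L_fg=0$, then \eqref{lift} shows that $G_{L_f}$ has a smaller pair than $(d,k)$, which is impossible. Otherwise $G_{L_f}$ is again minimal, and its profile $L_f(g-f)$ is even or odd and vanishes at $0$. Repeating the argument with this whole profile in the role of $f$ leads to the previous case. The claim follows.

\step{4}{conclusion}
If the odd part $f$ of $g$ is not zero, replace $g$ by the profile $L_fg$. We may thus assume that $g$ is even and $g(0)\ne0$. Since $g(\pi)=\pm g(0)$, we have $g=P(\cos\theta)$ with $P(\pm1)\ne0$.

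Consider the polynomials $R(s)$ such that $R(\cos\theta)$ is a linear combination of words applied to $g$. They form an ideal that contains $P$ and is stable under $R\mapsto(s^2-1)R'$. Its generator $R_0$ divides $(s^2-1)R_0'$, so it has no complex root other than $\pm1$. It also divides $P$, so it is constant.

Hence $1=Lg$ for some combination $L$ of words. Each letter exchanges $\pi$-periodic and $\pi$-antiperiodic functions, so taking $\pi$-periodic parts leaves only words with lengths of one parity. Then \eqref{lift} gives $H$. The last assertion follows by applying the operators $C_n$ and $I_n$ to $H$ and to $F$.
\end{proof}

Call $H\in\cH$ \emph{proper} if it tends to $+\infty$ at every well.

\begin{lemma}[Shielding all the wells]\label{lem:proper}
For every $N>0$ there is $H\in\cH$ that has, at each well, a positive constant profile and an order with $n\ge N$. Every element of $\cH$ is a difference of two proper elements. If $H$ is proper, the flow of $X_H$ is defined on $\O_0$ for all times.
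\end{lemma}

\begin{proof}
Let $H_i$ be given by Proposition \ref{prop:vortex} at $x_i$. Let $T_i=V_{ij}V_{il}$, where $i,j,l$ are distinct. At $x_i$, the operator $T_i$ raises $n>0$ by $4$ and multiplies the profile by $n(n+2)/(2\pi)^2$. At any other well, one of its two factors is analytic, so it raises $n$ by at most $3$. For large $M$, the $i$th term of $H=\sum_iT_i^MH_i$ therefore dominates at $x_i$, and $H$ has the required properties.

Given $G\in\cH$, both $H$ and $G+H$ are proper if $N$ is large. Finally, the flow of $X_H$ preserves $H$, so it stays away from the wells if $H$ is proper. It cannot reach $\partial\O$, to which $X_H$ is tangent.
\end{proof}

\begin{lemma}[Motion of one and two particles]\label{lem:rank}
The fields of $\fg$ span $\R^2$ at each point of $\O_0$. If $x\ne x'$ are in $\O_0$, the vectors $(X_H(x),X_H(x'))$, $H\in\cH$, span $\R^4$.
\end{lemma}

\begin{proof}
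Let $w=V_{12}$, with local stream function $\psi$. Suppose that all of $\fg$ is parallel to $w$ at $x$. Then $w^n(V_q\psi)=(\operatorname{ad}_w^nV_q)\psi$ vanishes at $x$ for all $n$ and $q$. By analyticity, the streamline of $w$ through $x$ is a barrier near $x$. This proves the first assertion.

If the second assertion fails, there are one or two distinct points $\xi_j\in\O_0$ and non-zero vectors $\zeta_j$ such that
\begin{equation}\label{tworel}
\sum_jdH(\xi_j)\,\zeta_j=0\qquad\text{for all }H\in\cH .
\end{equation}
By Lemma \ref{lem:inv}, this relation persists when the points and vectors are transported by flows of $\fg$. Choose $Y_1,\dots,Y_N\in\fg$ that span $\R^2$ at each $\xi_j$. Each map $s\mapsto e^{s_1Y_1}\cdots e^{s_NY_N}(\xi_j)$ is a submersion near $0$, so preimages of null sets are null. By Lemma \ref{lem:two}, we may thus assume that the $\xi_j$ lie on regular streamlines of $w$ that avoid $x_3,\dots,x_m$.

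Now transport by $e^{-sw}$, and let $s_*$ be the first time at which a point reaches $x_1$. Let $J$ index the points that arrive at time $s_*$, and set $\epsilon=((s_*-s)/\pi)^{1/2}$. For $j\in J$, in the coordinates at $x_1$,
\[
\xi_j(s)/\epsilon\to(\cos\theta_j,\sin\theta_j)\qquad\text{as }s\to s_* .
\]
Distinct points that arrive together lie on distinct streamlines, so the $\theta_j$ are distinct. Along these paths $|Dw|\le C/(s_*-s)$. Hence $M(s):=\max_{j\in J}|\zeta_j(s)|\ge\epsilon^{n_0}$ near $s_*$, for some $n_0$. Along a sequence $s\to s_*$, the vectors $\zeta_j(s)/M(s)$ converge to limits that are not all zero. Denote their radial and angular components by $\zeta_j^r$ and $\zeta_j^\theta$.

Take $H\simeq r^{-n}\ell^kg$ with $n\ge n_0$, and divide \eqref{tworel} by $M(s)\epsilon^{-n-1}\log^k(1/\epsilon)$, which tends to infinity. A point outside $J$ contributes a bounded term to \eqref{tworel}. In the limit,
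\[
-n\sum_{j\in J}\zeta_j^r\,g(\theta_j)+\sum_{j\in J}\zeta_j^\theta\,g'(\theta_j)=0 .
\]
Each profile listed in Proposition \ref{prop:vortex} is available for two such values of $n$, so both sums vanish for it. These profiles span all trigonometric polynomials. Thus all $\zeta_j^r$ and $\zeta_j^\theta$ are zero, a contradiction.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Example 1: the disc}
Let $\O$ be the unit disc, $A={\rm Id}$ and $\phi=1$. If all the wells lie on a diameter, no fluid crosses that diameter, however many wells there are. By Theorem \ref{th:position}(iii), three wells on any other chord have the tracking property. So do three wells at the vertices of an equilateral triangle centred at the origin. A symmetry that permutes the wells is therefore not an obstruction.

\subsection{Example 2: the whole plane}
If $\O=\R^2$ and $A={\rm Id}$, the streamlines of $V_{ij}$ are the circular arcs joining $x_i$ to $x_j$. The circle or line through any three wells is then tangent to all their flows. So Theorem \ref{th:position}(ii) depends on the presence of the impermeable boundary, which enters in Step 3 of its proof.

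\subsection{Example 3: a smooth porosity}
Analyticity cannot be replaced by smoothness in Theorem \ref{th:main}. Take three wells without barrier. The function $\det(\phi V_{12},\phi V_{13})$ does not depend on $\phi$, and it has no zero in some closed disc contained in $\O_0$. Choose a smooth positive $\phi$ equal to its absolute value on this disc. Then $V_{12}\psi_{13}$ is constant there, so $V_{12}$ and $V_{13}$ commute. In suitable local coordinates both fields are constant. A small set that stays in this chart can only be translated, so tracking fails although there is still no barrier.

\section{Appendix}\label{sec:appendix}

\begin{proof}[Proof of Theorem \ref{th:main}]
Steps 1--3 show that (i) implies (ii). By the Hahn--Banach theorem, it suffices to prove that $\cA=\{0\}$. Assume that $\cA$ contains some $\Lambda\ne0$.

\step{1}{a smooth annihilator}
By Lemma \ref{lem:rank} and compactness, there are $Y_1,\dots,Y_N\in\fg$ that span $\R^2$ at each point of the support of $\Lambda$. Set $\Theta_s=e^{s_1Y_1}\cdots e^{s_NY_N}$. For a mollifier $\varrho_\epsilon$ on $\R^N$ with small support, define
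\[
\Lambda_\epsilon=\int\varrho_\epsilon(s)\,(\Theta_s)_*\Lambda\,ds .
\]
This distribution belongs to $\cA$ by Lemma \ref{lem:inv}, and it tends to $\Lambda$ as $\epsilon\to0$. For $x$ near the support of $\Lambda$, the map $s\mapsto\Theta_s(x)$ is a submersion. The operator $f\mapsto\int\varrho_\epsilon(s)f\circ\Theta_s\,ds$ thus has a smooth kernel there, and $\Lambda_\epsilon\in C_c^\infty(\O_0)$. It follows that the closure $\mathcal E$ of $\cA\cap C_c^\infty(\O_0)$ in $L^2(\O)$ is not $\{0\}$.

\step{2}{$\mathcal E$ is the space of all functions with zero average}
Let $\mathcal P$ be the orthogonal projection on $\mathcal E$. Note that $\mathcal P1=0$. If $H$ is proper, Lemmas \ref{lem:proper} and \ref{lem:inv} show that $f\mapsto f\circ e^{tX_H}$ is a unitary group that preserves $\mathcal E$. This group commutes with $\mathcal P$. Differentiating at $t=0$, we find
\[
(\mathcal PX_Hf,f')+(\mathcal Pf,X_Hf')=0\qquad\text{for all }f,f'\in C_c^\infty(\O_0).
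\]
Proper elements span $\cH$, so this identity holds for all $H\in\cH$. It says that the Schwartz kernel of $\mathcal P$, taken with respect to the pore volume, is annihilated by the fields $(X_H(x),X_H(x'))$. By Lemma \ref{lem:rank}, the gradient of the kernel vanishes on the connected set $\{(x,x')\in\O_0^2:x\ne x'\}$. The kernel is therefore equal to a constant $k_0$ on this set.

The bounded operator $\mathcal P'f=\mathcal Pf-k_0(f,1)$ satisfies $(\mathcal P'f,f')=0$ whenever $f,f'\in C_c^\infty(\O_0)$ have disjoint supports. By inner regularity and mollification, the same holds for $L^2$ functions carried by disjoint measurable sets. So $\mathcal P'$ commutes with multiplication by indicator functions, and it is the multiplication by $\mathcal P'1=-k_0|\O|$. Hence $\mathcal P$ is a multiple of $f\mapsto f-(f,1)/|\O|$. Being a non-zero projection, it equals this operator.

\step{3}{contradiction}
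Take $F\in\cH$ with profile $\sin\theta$ at $x_1$. Take $H$ from Lemma \ref{lem:proper}, with $N$ so large that $F=O(r^{-N})$ at every well. For $s\in[0,1]$, set
\[
B_s=\int_0^sF\circ e^{tX_H}\,dt-s\int_0^1F\circ e^{tX_H}\,dt .
\]
We claim that $B_s$ is bounded. Near a well, $H$ is comparable to $r^{-n}\ell^k$ and $-\partial_rH$ is comparable to $r^{-n-1}\ell^k$, with $n\ge N$. For large $R$, the set $\{H>R\}$ is thus a union of closed orbits of $X_H$ around the wells. On each orbit, $r$ is comparable to a constant $r_0$. The angular velocity is $-\partial_rH/(\rho r)$, so the period is $O(r_0^{n+2})$.

The time average of $F$ over the orbit cancels in $B_s$. What remains is bounded by a fixed multiple of the period times the maximum of $|F|$ on the orbit, and is therefore $O(r_0^2)$. On the invariant set $\{H\le R\}$, $F$ itself is bounded. This proves the claim.

By Lemma \ref{lem:inv}, $B_s$ is orthogonal to $\cA\cap C_c^\infty(\O_0)$. Since $B_s\in L^2(\O)$, Step 2 shows that it is constant in $x$. Differentiating twice at $s=0$, we see that $X_HF$ is constant. This constant is zero because there are closed orbits. So $F$ is constant on the small closed orbits around $x_1$. But $F$ changes sign on them, since its profile is $\sin\theta$. This contradiction proves (ii).

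\step{4}{(ii) implies (iii)}
This step follows the standard argument, see \cite{AS,AK}. Let $W_t$, $\Psi_t$, $K$ and $k$ be as in Definition \ref{def:track}. Let $O$ be an open neighbourhood of $\bigcup_t\Psi_t(K)$ that is relatively compact in $\O_0$. By (ii) and \eqref{liealg}, $W_t$ can be approximated in $C^{k+1}(\overline O)$, uniformly in $t$, by a piecewise constant family $Y_t\in\fg$. The flow of $Y_t$ then keeps $K$ in $O$ and is as close as we wish to $\Psi_t$ in $C^k(K)$.

Take $\chi\in C_c^\infty(\O_0)$ equal to $1$ on $O$. Call a field $Y\in C_c^\infty(\O_0)^2$ \emph{attainable} if the flow of each real multiple of $Y$ is a limit of flows of $\chi V_{q(t)}$, in every $C^j$ norm and uniformly on bounded time intervals. In every $C^j$ norm we have
\begin{align*}
e^{sY'}\circ e^{sY}&=e^{s(Y+Y')}+O(s^2),\\
e^{-sY'}\circ e^{-sY}\circ e^{sY'}\circ e^{sY}&=e^{s^2[Y,Y']}+O(s^3).
\end{align*}
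The maps reached within either block are $O(s)$-close to the identity, and each block can be run in any prescribed time by Remark \ref{rem:scaling}. Iterating the blocks and letting $s\to0$ shows that sums and brackets of attainable fields are attainable. The whole Lie algebra generated by the $\chi V_q$ is therefore attainable.

Each $Y_t$ coincides on $O$ with an element of this algebra. Concatenating the corresponding schedules gives the required approximation. When it is accurate enough, the particles starting in $K$ stay in $O$, where $\chi V_q=V_q$, and so they meet no well.

\step{5}{(iii) implies (i)}
Suppose that $x$ lies on a barrier. For any schedule, the particle starting from $x$ stays on the barrier as long as it remains in a small disc around $x$. It cannot follow a motion that carries $x$ a short distance transversally to the barrier.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:position}]
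By Theorem \ref{th:main}, we only have to decide whether barriers exist. For two wells every streamline is a barrier, which gives (i).

Adding wells cannot create a barrier, so in (ii) we take $m=3$ and write $\xi=x_3$. Let $\O'=\O\setminus\{x_1,x_2\}$ and $w=V_{12}$, with stream function $\psi$. Let $y_\xi$ and $v_\xi$ be the pressure and velocity for the source $\delta_\xi-\delta_{x_2}$, and set $F(\xi,x)=(v_\xi\psi)(x)$. Barriers are the arcs of streamlines of $w$ on which $F(\xi,\cdot)=0$. The Neumann function is symmetric, so off the diagonal it solves an elliptic equation with analytic coefficients in the pair of variables. Hence $F$ is analytic on $\{(\xi,x)\in\O'\times\O':\xi\ne x\}$.

\step{1}{streamlines that are not regular}
Fix $x\in\O'$. Up to an additive constant, $\xi\mapsto F(\xi,x)$ is the potential of a dipole at $x$, and this dipole is non-zero because $\nabla\psi(x)\ne0$. So $F(\cdot,x)$ is not identically zero on the connected set $\O'\setminus\{x\}$, and its zero set is null. Apply this to a countable dense set of points on each non-regular streamline of $w$. We find a null set $\mathcal N$ such that, for $\xi\notin\mathcal N$, every barrier lies on a regular streamline of $w$.

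\step{2}{a barrier must run through $\xi$}
Let $\xi\notin\mathcal N$, and suppose that the regular streamline $\gamma$ contains a barrier. We claim that
\begin{equation}\label{through}
F(\xi,\cdot)=0\quad\text{on the streamline of $w$ through $\xi$, with $\xi$ removed.}
\end{equation}
If $\xi\in\gamma$, this follows from analyticity and \eqref{continuation}.

If $\xi\notin\gamma$, then $v_\xi$ is tangent to all of $\gamma$. Since $v_\xi$ is analytic and non-zero at $x_1$, near $x_1$ the curve $\gamma$ is one half of the streamline of $v_\xi$ through $x_1$. By \eqref{continuation}, the other half is also a barrier. It thus lies on a regular streamline $\gamma'$ of $w$. If $\xi\notin\gamma'$, then $\gamma\cup\{x_1\}\cup\gamma'$ is a streamline of $v_\xi$ with both ends at $x_2$. This is impossible, because $y_\xi$ is monotone along it and tends to $-\infty$ at $x_2$. So $\xi\in\gamma'$, and the first case applies.

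\step{3}{use of the boundary}
The function $(\xi,t)\mapsto F(\xi,e^{tw}(\xi))$ is analytic on the connected open set where $t>0$ and $e^{tw}(\xi)$ is defined in $\O'$. If it is not identically zero, Fubini's theorem shows that \eqref{through} holds only for a null set of $\xi$, and (ii) is proved. Suppose that it is identically zero. By \eqref{continuation}, \eqref{through} then holds for every $\xi\in\O'$.

There is $x_*\in\partial\O$ with $w(x_*)\ne0$. Otherwise the pressure of $w$ would have the Cauchy data of a constant on a component of $\partial\O$, contrary to unique continuation. In a flow box around $x_*$, the streamlines of $w$ run parallel to $\partial\O$. Let $f$ be a smooth function supported in this box and equal to $1$ near $x_*$. For $\xi$ close to $x_*$, let $S_\xi$ be the strip of the box between $\partial\O$ and the streamline through $\xi$.

The field $v_\xi$ is tangent to both long sides of $S_\xi$. By \eqref{local}, half of the flux leaving $\xi$ enters $S_\xi$. The divergence theorem gives
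\[
-\int_{S_\xi}\phi\,v_\xi\cdot\nabla f\,dx=\frac12 .
\]
As $\xi\to x_*$, $v_\xi$ remains bounded on the support of $\nabla f$, which stays away from the poles, while $|S_\xi|\to0$. This contradiction proves (ii).

\step{4}{proof of (iii)}
Map $\O$ onto the unit disc of $\mathbb C$, with the wells at $z_1=0,z_2,\dots,z_m$. For $j\ge2$, the function
\[
f_j(z)=\frac{(z-z_j)(1-\bar z_jz)}z=1+|z_j|^2-\bar z_jz-\frac{z_j}z
\]
is positive on the unit circle. Up to constants, the pressure of $V_{1j}$ is therefore $\log|f_j|$, and an arc is a barrier exactly when every $f_j$ has constant argument on it. The geodesics through $0$ are the diameters. If all the wells lie on a diameter, every $f_j$ is real on it, so there is a barrier.

Conversely, assume that, say, $z_2/z_3\notin\R$ and that $\Sigma$ is a barrier. The functions $1,f_2,f_3$ then span the complex space $\mathcal L=\operatorname{span}\{1,z,1/z\}$. On $\Sigma$, each $\bar f_j$ is a constant multiple of $f_j$. So there are $S,\widetilde S\in\mathcal L$ such that $\bar z=S(z)$ and $1/\bar z=\widetilde S(z)$ on $\Sigma$. The Laurent polynomial $S\widetilde S$ equals $1$ on $\Sigma$, hence identically. Thus $S$ is a constant multiple of $1/z$ or of $z$.

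In the first case, $\Sigma$ lies on a circle $|z|=R<1$. The function $f_2$ maps this circle onto an ellipse with semi-axes $|z_2|(R^{-1}\pm R)>0$, so its argument is constant on no arc. In the second case, $\Sigma$ lies on a diameter, which we rotate to the real axis. The real functions $1,z,1/z$ are linearly independent on $\Sigma$. A constant argument then forces the three coefficients of $f_j$ to be real multiples of one another. Hence $z_2$ and $z_3$ are real, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:conc}]
By Remark \ref{rem:scaling} we may take $T=1$, and the last assertion follows from (i) and (ii).

(i) We first find a flow $\Psi_t$ of fields $X_{H(t,\cdot)}$, compactly supported in $\O_0$, for which $\|c_0-c_d\circ\Psi_1\|$ is as small as we wish. The construction is classical \cite{BG,KPS}. By \cite{DM}, a diffeomorphism of $\overline\O$ maps $\phi\,dx$ to a constant multiple of $dx$, so for this purpose we can assume that $\phi$ is constant.

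From a fine grid, take a family of closed squares in $\O_0$, connected through their edges, that covers all of $\O$ but a small volume. Replace $c_0$ and $c_d$ by their averages on these squares, and by $0$ elsewhere. Decreasing rearrangement is a contraction in $L^2$, so sorting the averages gives a permutation of the squares that carries one step function close to the other.

This permutation is a product of exchanges of adjacent squares. Two adjacent squares are exchanged by the half-turn of the rectangle they form. Outside a set of arbitrarily small volume, this half-turn is the time-one map of a Hamiltonian supported in the rectangle: take nested, smooth, centrally symmetric level curves that nearly fill the rectangle, and give them period two, except near the centre and the outermost curve. Concatenating these flows, with a smooth time parametrisation, gives $\Psi_t$.

Choose a compact set $K\subset\O_0$ with $|\O\setminus K|$ small, and track $\Psi_t$ on $K$ by Theorem \ref{th:main}. No particle of $K$ meets a well, and
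\[
\|c(1)-c_d\|^2\le|\O\setminus K|+\int_K|c_0-c_d\circ\Phi_1^q|^2\,\phi\,dx .
\]
Both $\Phi^q_1$ and $\Psi_1$ preserve the pore volume. Approximating $c_d$ by continuous functions, we see that $c_d\circ\Phi_1^q\to c_d\circ\Psi_1$ in $L^2(K)$ as the tracking error tends to zero. This proves (i).

(ii) We may assume that $|E|<|\O|$, after removing a small set from $E$. Run the flow $V_{12}$. The volume filled by the injected fluid is continuous in time, and it tends to $|\O|$ by Lemma \ref{lem:two}(2). Stop when it equals $|E|$, and apply (i).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:coupled}]
Take $q$ and $K$ from the previous proof, such that the solution $c^\circ$ of \eqref{transport} satisfies $\|c^\circ(1)-c_d\|\le\varepsilon/5$ and $|\O\setminus K|^{1/2}\le\varepsilon/5$. Choose a smooth $\bar c_0$ with $\|\bar c_0-c_0\|\le\varepsilon/5$. Choose a smooth $\zeta_0$ with values in $[0,1]$, equal to $1$ on $K$, and compactly supported in the open set of particles that meet no well. Let $\bar c$ and $\zeta$ be their transports by $\Phi_t^q$.

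Rescale time in \eqref{coupled} to $[0,1]$. The rates become $q$, and the space-time integral of $|\mathbb D|$ is unchanged. The $W^{1,3/2}$ estimate for the Neumann problem with the smooth matrix $A$ gives
\[
\|\nabla(y-y_q)\|_{L^{3/2}}\le C\eta\,\|\nabla y\|_{L^{3/2}} .
\]
For small $\eta$, it follows that $\|U-V_q\|_{L^1(\O)}\le C\eta$.

Set $u=c-\bar c$ and test the concentration equation with $\zeta^2u$. Since $\bar c$ and $\zeta$ are transported by $V_q$,
\begin{align*}
\frac12\frac d{dt}\|\zeta u\|^2={}&\int_\O\phi\,(U-V_q)\cdot\big(u^2\zeta\nabla\zeta-\zeta^2u\nabla\bar c\big)\,dx\\
&-\int_\O\mathbb D(\zeta\nabla c)\cdot\big(\zeta\nabla c+2u\nabla\zeta-\zeta\nabla\bar c\big)\,dx .
\end{align*}
By Young's inequality, the right-hand side is at most $C\int_\O(|U-V_q|+|\mathbb D|)\,dx$, where $C$ depends neither on the solution nor on $T$. Hence $\|\zeta u(1)\|\le\varepsilon/5+C\sqrt\eta$. On $\Phi_1^q(K)$ we have $\zeta(1)=1$, and $\bar c(1)-c^\circ(1)$ has $L^2$ norm at most $\varepsilon/5$. Adding the errors shows that the final concentration is within $4\varepsilon/5+C\sqrt\eta$ of $c_d$. A small $\eta$ completes the proof.
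\end{proof}

\end{document}
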